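# THE ELMAN-TYPE ESTIMATE FOR GMRES IN NON-EUCLIDEAN NORMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beckermann, Goreinov, and Tyrtyshnikov bounded the $k$th relative GMRES residual by a constant times $\gamma_\beta^k$, where $\cos\beta$ is the coercivity constant of the matrix divided by its norm. We determine how far this estimate extends when all quantities are measured in another norm. For complex matrices of arbitrary order and the $\ell^q$ norm, it remains true if and only if $q\in\{1,2,\infty\}$. For every other $q$ we construct systems on which all residual polynomials lose a power of $k$. Over all norms, the worst residual equals $(1+k\cos^3\beta)^{1/2}\gamma_\beta^k$ up to absolute constants.

**Key words.** GMRES, residual polynomials, logarithmic norm, lower bounds

**AMS subject classifications.** 65F10, 15A60, 47A12

## 1. Introduction.

Polynomial methods for $Ax=b$ produce residuals $p(A)r_0$ with $p\in\mathcal P_k$, the set of polynomials of degree at most $k$ with $p(0)=1$. Given a norm on $\mathbb C^n$, we write
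$$\|r_k\|:=\min_{p\in\mathcal P_k}\|p(A)r_0\|.$$
In the Euclidean case this is the GMRES residual. Sharpening Elman's bound $\sin^k\beta$ [9], Beckermann, Goreinov, and Tyrtyshnikov [3] proved in that case
$$\frac{\|r_k\|}{\|r_0\|}\le C\gamma_\beta^k,\qquad \gamma_\beta=2\sin\Big(\frac{\beta}{4-2\beta/\pi}\Big),\qquad\cos\beta=\frac{\nu(A)}{\|A\|},\tag{1.1}$$
where $\nu(A)>0$ is the smallest eigenvalue of $(A+A^*)/2$. Beckermann [2] reduced the constant to $C=2+\gamma_\beta$.

The data in (1.1) make sense for every induced matrix norm. One puts
$$\nu(A):=\lim_{h\downarrow0}\frac{1-\|I-hA\|}{h}.$$
This concave function of $A$ is the largest $\nu$ with $\|e^{-tA}\|\le e^{-\nu t}$ for all $t\ge0$; see [15]. In the $\ell^\infty$ norm it is the margin of diagonal dominance, $\min_i(\operatorname{Re}a_{ii}-\sum_{j\ne i}|a_{ij}|)$.

For $\beta\in(0,\pi/2)$, call $A\in\mathbb C^{n\times n}$ *admissible* if
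$$\|A\|\le1,\qquad \nu(A)\ge\cos\beta.\tag{1.2}$$
Appending the $1\times1$ block $e^{i\beta}$ turns both inequalities into equalities. Let $R_k(\beta)$ be the supremum of $\|r_k\|/\|r_0\|$ over all $n$, all norms on $\mathbb C^n$, all admissible $A$, and all $r_0\neq0$. Let $R_k^{(q)}(\beta)$ be the same supremum for the $\ell^q$ norm alone.

We show that the convergence factor $\gamma_\beta$ survives in every norm, whereas the constant $C$ in general does not.

## 2. Main result.

**THEOREM 2.1.** *There are absolute constants $C_1,C_2>0$ such that the following holds for all $\beta\in(0,\pi/2)$ and $k\ge1$.*

(a) *For arbitrary norms,*
$$C_1(1+k\cos^3\beta)^{1/2}\gamma_\beta^k\le R_k(\beta)\le C_2(1+k\cos^3\beta)^{1/2}\gamma_\beta^k .$$

(b) *If $q\in\{1,2,\infty\}$, then $R_k^{(q)}(\beta)\le C_2\gamma_\beta^k$.*

(c) *If $1<q<\infty$ and $q\ne2$, then $R_k^{(q)}(\beta)\ge C_3\,k^{\delta}\gamma_\beta^k$, where $C_3,\delta>0$ depend only on $q$ and $\beta$.*

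The case $q=2$ is the known estimate (1.1). Parts (b) and (c) do not conflict with interpolation, since (1.2) is assumed for a single $q$. By (a), the estimate holds in all norms with an absolute constant as long as $k\le\cos^{-3}\beta$, and this range has the optimal order. The order of our examples grows with $k$, and we do not determine the best exponent $\delta\le1/2$.

We first place these statements among earlier results. The proof in [3] uses the field of values as a spectral set. That approach has since been sharpened [13, 14] and applied to other inner products [10], but it relies on Hilbert space geometry. One-step estimates in non-Euclidean norms can be found in [8]. Faber polynomials of operators under resolvent or numerical range conditions are studied in [1, 17]. In a Banach algebra, numerical radius at most one gives the sharp bound $\|A^k\|\le k!(e/k)^k\sim\sqrt{2\pi k}$ of Bollobás and Crabb; see [5]. An upper bound with a factor $\sqrt k$ for fixed $\beta$ is therefore to be expected. What appears to be new is the dependence on $\beta$, the classification of the $\ell^q$ norms, and the lower bounds, which hold for all polynomials on a single system.

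We write $X\lesssim Y$ if $X\le CY$, and $X\asymp Y$ if also $Y\lesssim X$. The constants are absolute, except in Lemmas 2.3 and 2.4. Put $\hat F(t)=\int F(y)e^{-ity}dy$.

As in the stability theory of difference schemes [7], we use two classical inequalities. The first is that of Carlson and Beurling. If $F$ is Lipschitz and supported in an interval of length $2\pi/h$, then for $\xi,t_0\in\mathbb R$ and $\Lambda\ge h$,
$$\int|\hat F|\,dt+h\sum_{l\in\mathbb Z}|\hat F(t_0+lh)|\lesssim\Lambda^{1/2}\|F\|_{L^2}+\Lambda^{-1/2}\|F'-i\xi F\|_{L^2}.\tag{2.1}$$
It follows from Parseval's identity and the Cauchy–Schwarz inequality with weight $\Lambda^2+(t-\xi)^2$.

The second is van der Corput's lemma [16, Chapter VIII]. Let $\Psi$ be real and smooth with $|\Psi^{(j)}|\ge\mu$ on an interval, where either $j=2$, or $j=1$ and $\Psi'$ is monotone. Then, on that interval,
$$\Big|\int e^{i\Psi}a\,dy\Big|\lesssim\mu^{-1/j}\Big(\sup|a|+\int|a'|\,dy\Big).\tag{2.2}$$

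Abbreviate $c=\cos\beta$, $s=\sin\beta$, $\gamma=\gamma_\beta$, and $\lambda=\pi/(2\pi-\beta)\in(1/2,2/3)$. Then
$$\gamma=2\sin(\lambda\beta/2)=-2\cos\lambda\pi,\qquad 1-\gamma\asymp c.$$
Admissible matrices have their spectrum in $K=\{|z|\le1,\ \operatorname{Re}z\ge c\}$, whose boundary consists of
$$z_1(y)=c-isy,\qquad z_2(y)=e^{i\beta y},\qquad -1\le y\le1 .$$
Let $w$ map $\overline{\mathbb C}\setminus K$ conformally onto the unit disk, with $w(\infty)=0$ and $w(0)>0$. By the proof of [3, Lemma 2.2], $w(0)=\gamma$. By symmetry,
$$w(z_1(y))=e^{-i\psi_1(y)},\qquad w(z_2(y))=-e^{-i\psi_2(y)},$$
with odd increasing $\psi_j$. We regard functions on either boundary piece as functions of $y$, and put $d=1-|y|$.

**LEMMA 2.2.** *On both pieces of $\partial K$,*
$$\psi_j'\asymp d^{\lambda-1},\qquad \psi_j''/y\asymp d^{\lambda-2},$$
$$|1-\gamma w|\gtrsim c+|y|,\qquad|1-w^2|\lesssim|y|,\qquad|1-\gamma w+w^2|\lesssim d^\lambda .$$

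*Proof.* The map $(z-e^{i\beta})/(z-e^{-i\beta})$ sends the exterior of $K$ to a sector of opening $\pi/\lambda$. Write its modulus on the boundary as $e^{\pm x}$, with $x$ increasing in $y$. Differentiation and the Poisson kernel of the sector give
$$\frac{dy}{dx}=\frac1{\cosh x+1},\qquad\frac{d\psi_1}{dx}=\frac{\lambda\sin\lambda\pi}{\cosh\lambda x+\gamma/2}\qquad(j=1),$$
$$\frac{dy}{dx}=\frac{s/\beta}{\cosh x+c},\qquad\frac{d\psi_2}{dx}=\frac{\lambda\sin\lambda\pi}{\cosh\lambda x-\gamma/2}\qquad(j=2).$$
By symmetry take $x>0$, and put $T=\tanh(x/2)$. Then $d\asymp e^{-x}$, $y\asymp T$, and $\psi_j'\asymp d^{\lambda-1}$.

Write $\frac d{dx}\log\psi_j'=X-Y$, where $X\asymp T$ and $Y\geq0$ are the logarithmic derivatives of the first and second denominator. The claim on $\psi_j''$ follows from $X\ge1.07\,Y$, which we now check.

For $j=1$ we have $X=T$ and $Y\le\lambda\tanh\lambda x\le2\lambda^2T\le\frac89T$.

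For $j=2$, put $S=\tanh(\lambda x/2)$. Concavity gives $S\ge\lambda T$. The inequality $(u\coth u)'\le\tanh u$ gives $\lambda/S\ge1/T-(1-\lambda)T$. Hence
$$\frac{2T}X=1+c+(1-c)T^2,\qquad\frac{2T}Y\ge\frac{1-\gamma/2}{\lambda^2}\big(1-(1-\lambda)T^2\big)+\Big(1+\frac\gamma2\Big)T^2 .$$
Both right-hand sides are affine in $T^2$, so it suffices to compare them at $T=0$ and $T=1$. At $T=1$ the first equals $2$ and the second is at least $9/4$. At $T=0$ we use $\gamma\le\lambda\beta$ and $c\le\pi/2-\beta$ to get
$$\frac{1-\gamma/2}{\lambda^2}\ge\frac32\Big(2-\frac\beta\pi-\frac\beta2\Big)\ge1.07(1+c).$$

Finally, $\psi_j\asymp y$ and $\psi_j(1)-\psi_j(y)\asymp d^\lambda$. Since $\psi_1(1)=\pi-\lambda\pi$, the corners are mapped to the zeros of $1-\gamma w+w^2$. This gives the last two bounds. On the chord $|1-\gamma w|\ge\max\{1-\gamma,|\sin\psi_1|\}$. On the arc $\operatorname{Re}w\le\gamma/2$, so $|1-\gamma w|\ge1$. ∎

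If $F$ is analytic in $\overline{\mathbb C}\setminus K$ and continuous up to the boundary, Poisson's formula reads
$$F(0)=\sum_{j=1}^2\int_{-1}^1F(z_j(y))\,\omega_j(y)\,dy,\qquad\omega_j=\frac{(1-\gamma^2)\,\psi_j'}{2\pi|1-\gamma w|^2}.\tag{2.3}$$

We turn to part (c). It requires a bounded generator of $\ell^q$ contractions whose spectral curve touches the imaginary axis to order greater than two. For $q\ne2$, differential operators of order greater than two do not generate contractions, by a theorem of Langer and Maz'ya [12]. Orders slightly above two turn out to be possible. The construction was suggested by the boundedness of $v\mapsto|v|$ in the Sobolev spaces $H^\sigma$, $1\le\sigma<3/2$, due to Bourdaud and Meyer [6].

We identify a sequence $u$ with $\sum_xu_xe^{ix\xi}$. In the next two lemmas, constants may depend on $q$ and $\beta$.

**LEMMA 2.3.** *Let $1<q<\infty$. There are $\varepsilon>0$ and a bounded convolution operator $B$ on $\ell^q(\mathbb Z)$ such that $\|e^{-tB}\|\le1$ for $t\ge0$, and $B$ has the symbol*
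$$-i\sin\xi+\ell(\xi),\qquad0\le\ell(\xi)\lesssim|\xi|^{2+\varepsilon}.$$

*Proof.* For real $u$ put $Ju=|u|^{q-1}\operatorname{sgn}u$ and $v=|u|^{q/2}\operatorname{sgn}u$. Let $\kappa=4(q-1)/q^2$ and
$$\Phi(v_0,v_1)=\frac{|v_1-v_0|^3}{|v_0|+|v_1|},\qquad\Phi(0,0)=0.$$
For all real $u_0,u_1$,
$$0\le(u_1-u_0)(Ju_1-Ju_0)-\kappa(v_1-v_0)^2\lesssim\Phi(v_0,v_1),\tag{2.4}$$
$$|u_1Ju_0-u_0Ju_1-(2/q-1)(v_1^2-v_0^2)|\lesssim\Phi(v_0,v_1).\tag{2.5}$$
The left inequality in (2.4) is that of Stroock and Varopoulos. It is Cauchy–Schwarz applied to $\int_{u_0}^{u_1}\sqrt{J'}$. In the other two, all terms are even and homogeneous of degree two in $(v_0,v_1)$. By compactness it suffices to take $v_0=e^{-t}$ and $v_1=e^t$ with $t\to0$. With $1/q+1/q'=1$, the two expressions become
$$4\sinh\frac{2t}q\sinh\frac{2t}{q'}-4\kappa\sinh^2t,\qquad2\sinh\big(2t(2/q-1)\big)-2(2/q-1)\sinh2t,$$
and both are $O(|t|^3)$.

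Let $(Su)_x=u_{x+1}$. For a real sequence $u\in\ell^q$ and $h\in\{1,2,4,\dots\}$, define
$$E_h=\frac{\|(S^h-I)v\|_2^2}{h^2},\qquad N_h=\frac1{h^2}\sum_x\Phi(v_x,v_{x+h}),$$
$$D_h=E_h-E_{2h}=\frac{\|(S^h-I)^2v\|_2^2}{4h^2}.$$
We claim that, for a suitable fixed power of two $H$,
$$N_h\le\tfrac12N_{Hh}+CD_h.\tag{2.6}$$

First let $V_0,\dots,V_H$ be an arithmetic progression with difference $\Delta$. Then
$$\sum_{i<H}\Phi(V_i,V_{i+1})\lesssim H^{-2}\log H\;\Phi(V_0,V_H).$$
Indeed, if $|V_0|+|V_H|\le2H|\Delta|$, the sum is $O(\Delta^2\log H)$, while $\Phi(V_0,V_H)\ge H^2\Delta^2/2$. Otherwise all $|V_i|\ge(|V_0|+|V_H|)/4$, and the sum is at most $2H^{-2}\Phi(V_0,V_H)$.

A general sequence $V_i=v_{x+ih}$ differs from the progression with the same endpoints by a linear combination of its second differences. Since $\sqrt\Phi$ is Lipschitz on $\mathbb R^2$,
$$\sum_{i<H}\Phi(V_i,V_{i+1})\le C\frac{\log H}{H^2}\Phi(V_0,V_H)+C_H\sum_{i<H-1}|V_{i+2}-2V_{i+1}+V_i|^2,$$
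with $C$ independent of $H$. Summing over $x$ gives $N_h\le CH^{-1}\log H\,N_{Hh}+4C_HD_h$, which proves (2.6) for large $H$.

Put $\mathcal N=\sum_hh^{-\varepsilon}N_h$ and $\mathcal D=\sum_hh^{-\varepsilon}D_h$, the sums running over powers of two. Both are finite. If $H^\varepsilon\le3/2$, then (2.6) gives $\mathcal N\lesssim\mathcal D$, uniformly in $\varepsilon$. With $L_h=(2I-S^h-S^{-h})/h^2$, define
$$L=\sum_hh^{-\varepsilon}(L_h-L_{2h})=L_1-(2^\varepsilon-1)\sum_{h\ge2}h^{-\varepsilon}L_h .$$
Its symbol is $4\sum_hh^{-2-\varepsilon}\sin^4(h\xi/2)=O(|\xi|^{2+\varepsilon})$.

By (2.4), $\kappa E_h\le\langle L_hu,Ju\rangle\le\kappa E_h+CN_h$. Therefore, for a fixed small $\varepsilon$,
$$\langle Lu,Ju\rangle\ge\kappa\mathcal D-C(2^\varepsilon-1)\mathcal N\ge\tfrac\kappa2\mathcal D\gtrsim N_1 .$$
On the other hand, (2.5) and telescoping give $|\langle(S-S^{-1})u,Ju\rangle|\lesssim N_1$. Thus
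$$B=\tfrac12(S-S^{-1})+C_0L$$
satisfies $\langle Bu,Ju\rangle\ge0$ for a large constant $C_0$. Differentiating $\|e^{-tB}u\|_q^q$ shows that $e^{-tB}$ is contractive on real sequences. The complex case follows by averaging $\|e^{-tB}\operatorname{Re}(e^{i\theta}u)\|_q^q$ over $\theta$. ∎

We now slide this operator along the chord of $K$.

**LEMMA 2.4.** *Let $1<q<\infty$, $q\neq2$. There is $\delta>0$ with the following property. If $p\in\mathcal P_k$ and $\|p(A)\|_q\le M\gamma^k$ for all matrices $A$ admissible in $\ell^q$, then $M\gtrsim k^\delta$.*

*Proof.* Matrices of order one give $|p|\le M\gamma^k$ on $K$. Hence $F=\gamma^{-k}pw^k$ satisfies $|F|\le M$ outside $K$, and $F(0)=1$. In particular $M\ge1$, so we may assume that $k$ is large.

For a small fixed $\eta>0$ and every $y_0\in[\frac14,\frac34]$, the operator
$$A_0=z_1(y_0)I+\eta sB$$
satisfies (1.2). So do its finite sections, which converge strongly to it. Thus $\|p(A_0)\|\le M\gamma^k$. The symbol of $A_0$ is $z_1(y)+\eta s\ell(\xi)$, where $y=y_0+\eta\sin\xi$. Let $m(\xi)$ be the symbol of $\gamma^{-k}p(A_0)$.

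Fix $\theta$ with $1/(2+\varepsilon)<\theta<1/2$, and put $\sigma=k^{-\theta}$. Let $\Omega$ be the interval around $\xi=0$ on which $|y-y_0|\le\sigma$. Since $w$ continues analytically across the open chord, $|p|\lesssim M\gamma^k$ within distance $2/k$ of the corresponding points $z_1(y)$. Cauchy's estimate for $p'$ then gives
$$|m(\xi)\,w(z_1(y))^k-F(z_1(y))|\lesssim Mk\sigma^{2+\varepsilon},\qquad\xi\in\Omega.\tag{2.7}$$

Let $a\in C^1$ be supported in $|y-y_0|\le\sigma$, with $|a|\le1$ and $|a'|\le1/\sigma$. Define
$$f_1(\xi)=w(z_1(y))^k,\qquad f_2(\xi)=a(y)\,\eta\cos\xi$$
on $\Omega$, and $f_1=f_2=0$ elsewhere in $[-\pi,\pi]$. Their sequences of Fourier coefficients $u_1,u_2$ have $\ell^2$ norms $O(\sigma^{1/2})$. By Lemma 2.2, the second derivative of the phase of $f_1$ has modulus $\gtrsim k$, so (2.2) gives $\|u_1\|_\infty\lesssim k^{-1/2}$. By (2.1) with $\Lambda=1/\sigma$, we have $\|u_2\|_1\lesssim1$.

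Let $Q=\max\{q,q'\}>2$. We apply $p(A_0)$ to $u_1$ if $q>2$, and to $u_2$ if $q<2$. In both cases Hölder's inequality yields
$$\Big|\int mf_1f_2\,d\xi\Big|\lesssim M\|u_1\|_Q\|u_2\|_{Q'}\lesssim M\sigma\,(k\sigma^2)^{1/Q-1/2}.$$
Together with (2.7) and the choice of $\theta$, this gives $|\int F(z_1(y))a(y)\,dy|\lesssim M\sigma k^{-\delta_1}$ for some $\delta_1>0$. A partition of unity with $O(1/\sigma)$ terms now shows that
$$\Big|\int F(z_1(y))a(y)\,dy\Big|\lesssim Mk^{-\delta_1}\|a\|_{C^1}\tag{2.8}$$
for all $a\in C^1$ supported in $[\frac14,\frac34]$.

Choose such a function $\chi$, with $0\le\chi\le1$ and $\chi=1$ on $(\frac13,\frac23)$. The image under $w$ of $\partial K\setminus z_1((\frac13,\frac23))$ is a proper closed arc of the unit circle. By Runge's theorem there is a polynomial $E$ with $|E|\le1/2$ on this arc and $E(\gamma)=1$. Apply (2.3) to $F\,E(w)^l$, and (2.8) to $a=\chi E(w)^l\omega_1$. For some $C>1$ and all $l\ge0$ we obtain
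$$1\le M2^{-l}+C^{l+1}Mk^{-\delta_1}.$$
The choice $l=\lfloor\delta_1\log k/\log(2C)\rfloor$ proves the lemma. ∎

To deduce part (c), we need one system that defeats all polynomials. Put $R=C_3k^\delta\gamma^k$ with $C_3$ small. For admissible $A$ and unit vectors $b$, consider the closed sets
$$\{p\in\mathcal P_k:\|p(A)b\|_q\le R\}.$$
By Lemma 2.4 they have empty intersection. The sets belonging to $k+1$ distinct scalars in $K$ have compact intersection. Hence finitely many pairs $(A_i,b_i)$ already give an empty intersection.

If the maximum of finitely many convex functions is nonnegative on a convex set, then so is some convex combination of them [11]. Thus there are weights $t_i\ge0$ with sum one such that
$$\sum_it_i\|p(A_i)b_i\|_q^q\ge R^q\qquad\text{for all }p\in\mathcal P_k.$$
The matrix $\bigoplus_iA_i$ and the unit vector $r_0=(t_i^{1/q}b_i)_i$ prove (c).

When the norm is at our disposal, a diagonal matrix suffices.

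**LEMMA 2.5.** *We have $R_k(\beta)\gtrsim(1+kc^3)^{1/2}\gamma^k$.*

*Proof.* For vectors $x=(x_{j,l})$ with $j=1,2$ and $|l|\le N$, set
$$\|x\|=\sum_{j=1}^2\sup_{t\in\mathbb R}\Big|\sum_lx_{j,l}e^{-itl/N}\Big|,\qquad A=\operatorname{diag}\big(z_j(l/N)\big).$$
On each block, multiplication by $e^{i\xi y}$, where $y=l/N$, is an isometry for every real $\xi$. Hence $A$ is an isometry on the second block, and $e^{-t(A-cI)}$ is an isometry on the first.

For the remaining two conditions, expand $(c+isy)e^{-i\beta y}$ and $e^{i\beta y}-c-isy$ in Fourier series on $[-1,1]$. This gives
$$c+isy=\sum_{m\in\mathbb Z}\frac{(-1)^ms^2}{(\beta+\pi m)^2}e^{i(\beta+\pi m)y},$$
$$e^{i\beta y}-c=isy+\sum_{m\ne0}\frac{s\beta}{\pi m(\pi m-\beta)}\big(1-(-1)^me^{i\pi my}\big).$$
The first is the classical formula behind Bernstein's inequality [4, Chapter 11]. Taking $y=1$ shows that the moduli of its coefficients sum to one, so $\|A\|\le1$ on the first block. The coefficients of the second series are positive, so $\|e^{-t(A-cI)}\|\le1$ on the second block. Thus $A$ is admissible.

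Let $H=1$ or $H=(1-w^2)/(1-\gamma w)$, and put $m_j=w^kH\omega_j$. By (2.3),
$$\sum_j\int p(z_j(y))\,m_j(y)\,dy=\gamma^kp(0)\qquad(\deg p\le k).\tag{2.9}$$
Define $b_{j,l}=\int m_j(y)(1-|Ny-l|)_+\,dy$. The piecewise linear interpolant of $e^{-ity}$ on $\mathbb Z/N$ is a convex combination of the functions $e^{-i(t+2\pi Nr)y}$, $r\in\mathbb Z$, with weights $(\sin u/u)^2$ at $u=t/(2N)+\pi r$. Therefore
$$\|b\|\le\Theta:=\sup|\hat m_1|+\sup|\hat m_2|.$$

Let $N\to\infty$ through multiples of $k$. By (2.9), $\sum_{j,l}p(z_j(l/N))b_{j,l}\to\gamma^kp(0)$. We can make this an equality for all $p$ of degree at most $k$ by changing by $o(1)$ the $k+1$ entries with $j=1$ and $l/N\in\{0,1/k,\dots,1\}$. Taking $t=0$ in the norm, we then have $\|p(A)b\|\ge\gamma^k$ on $\mathcal P_k$. Hence $R_k(\beta)\ge\gamma^k/\Theta$.

For $H=1$ we have $\Theta\le1$. For the other choice, Lemma 2.2 shows that $a=H\omega_j$ satisfies
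$$|a|\lesssim\frac{c|y|\,d^{\lambda-1}}{(c+|y|)^3},\qquad|a'|\lesssim\frac{c\,d^{\lambda-2}}{(c+|y|)^3}.$$
Split $[-1,1]$ into dyadic intervals on which $|y|\asymp2^{-l}$ or $d\asymp2^{-l}$, and apply the second derivative case of (2.2) on each. This yields
$$\Theta\lesssim k^{-1/2}\sum_{l\ge1}\Big(\frac{c\,2^{-l/2}}{(c+2^{-l})^3}+c\,2^{-l\lambda/2}\Big)\lesssim(kc^3)^{-1/2}.\qquad∎$$

All upper bounds come from one weighted Faber polynomial. Let $P_k$ be the polynomial part at infinity of
$$G=w^{-k}g,\qquad g=(1-\gamma w+w^2)^3\Big(\frac{1-\gamma^2}{1-\gamma w}\Big)^3 .$$
Then $G(0)=\gamma^{-k}$. On both boundary pieces, Lemma 2.2 gives
$$|g|\lesssim\frac{c^3d^{3\lambda}}{(c+|y|)^3},\qquad\Big|\frac{dg}{dy}\Big|\lesssim\frac{c^3}{(c+|y|)^4}.\tag{2.10}$$
Write $G_j(y)=G(z_j(y))$, extended by zero to a Lipschitz function on $\mathbb R$.

**LEMMA 2.6.** *We have $|P_k(0)-\gamma^{-k}|\lesssim1$. Moreover, $\|P_k(A)\|\lesssim(1+kc^3)^{1/2}$ for every norm and every admissible $A$.*

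*Proof.* The Cauchy integral of $G$ over $\partial K$ equals $P_k$ inside $K$ and $P_k-G$ outside. Since $|z|\ge c$ on $\partial K$ and $\int|G_j|\,dy\lesssim c$, the first claim follows.

The admissible matrices form a convex set. By continuity we may therefore assume that the spectrum of $A$ is interior to $K$. For the two boundary pieces define
$$j=1:\quad\mathbb G=\mathbb R,\quad T_t=e^{-t(A-cI)/s};\qquad\qquad j=2:\quad\mathbb G=\beta\mathbb Z,\quad T_t=A^{t/\beta}.$$
On $\beta\mathbb Z$, let $dt$ denote $\beta$ times counting measure. In both cases $\|T_t\|\le1$ for $t\ge0$. Expanding the resolvent in the Cauchy integral shows that $2\pi P_k(A)$ is the sum over $j=1,2$ of
$$\int_{t\in\mathbb G,\ t\ge0}\hat G_j(t)\,T_t\,dt.\tag{2.11}$$

Lemma 2.2 gives $|\psi_j'(y)-\psi_j'(0)|\lesssim y^2d^{\lambda-1}$. With (2.10) we obtain
$$\|G_j\|_{L^2}\lesssim c^{1/2},\qquad\|G_j'-ik\psi_j'(0)G_j\|_{L^2}\lesssim c^{-1/2}+kc^{5/2}.$$
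Now apply (2.1) with $h=\beta$ and $\Lambda=2/c+kc^2$. ∎

If $\gamma^{-k}$ exceeds a suitable absolute constant, we use the residual polynomial $P_k/P_k(0)$. Otherwise we use $p=1$. Together with Lemma 2.5, this proves (a).

For (b) it remains to show $\|P_k(A)\|_1\lesssim1$, since transposition then covers $q=\infty$. By Lemma 2.6 we may assume that $k\ge c^{-3}$ and that $k$ exceeds a large absolute constant. Fix an absolute $c_0>0$ with $\psi_j'\ge2c_0$. Put $t_0=c_0k$, and choose $\tau\in\beta\mathbb Z$ with $\tau\asymp\sqrt k$. The next lemma is the only place where the $\ell^1$ norm enters.

**LEMMA 2.7.** *Let $A$ be admissible in $\ell^1$, and let $u$ be a fixed smooth function supported in $[-1,1]$. For $j=1,2$ and every vector $x$, there is a vector function $U$ such that*
$$u\Big(\frac{t-t_0}\tau\Big)T_tx=\int_{\mathbb R}e^{ity}U(y)\,dy\quad(t\in\mathbb G),\qquad\int\|U(y)\|_1dy\lesssim\|x\|_1 .$$

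*Proof.* It suffices to take a coordinate vector $x=e_{i_0}$. Split $A=D+N$ into its diagonal and off-diagonal parts, and let $\rho_i$ be the column sums of the entrywise modulus $|N|$. Condition (1.2) says that
$$|a_{ii}|+\rho_i\le1,\qquad\operatorname{Re}a_{ii}-\rho_i\ge c .$$
In particular $\rho_i\le\rho:=(1-c)/2\le s/2$.

Multiplying out powers of $D+N$ gives, for entire $f$,
$$f(A)x=\sum_{m\ge0}\sum_{i_1,\dots,i_m}N_{i_mi_{m-1}}\cdots N_{i_1i_0}\;f[a_{i_0i_0},\dots,a_{i_mi_m}]\;e_{i_m}.$$
By the Hermite–Genocchi formula, each divided difference is an integral of $f^{(m)}$ over convex combinations $z\in K$ of its nodes. Hence
$$f(A)x=\int f^{(m)}(z)\,e\,d\mu,$$
where $\mu$ is a positive measure on triples $(m,z,e)$ with $\|e\|_1=1$, independent of $f$.

For $f(A)=T_t$, the scalar $f^{(m)}(z)$ has the form $a(t)e^{i(\vartheta+ty)}$ with real $\vartheta,y$ independent of $t$. Here
$$a(t)=(t/s)^me^{-t(\operatorname{Re}z-c)/s}\qquad(j=1),$$
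$$a(t)=n(n-1)\cdots(n-m+1)|z|^{n-m},\quad n=t/\beta\qquad(j=2).$$
For $\zeta\ge1$, compare with the same expansions of $\exp(t(cI-\operatorname{Re}D+\zeta|N|)/s)$ and $(|D|+\zeta|N|)^n$. This bounds $\int\zeta^ma(t)\,d\mu$ by $e^{(\zeta-1)\rho t/s}$ and $(1+(\zeta-1)\rho)^n$, respectively. The choice $\zeta=1+1/t_0$ gives
$$\int(1+m/t_0)\,a(t)\,d\mu\lesssim1\qquad(t\in\mathbb G,\ |t-t_0|\le t_0/10).\tag{2.12}$$

For $j=2$, we first remove the terms with $m>3n_0/4$, where $n_0=t_0/\beta$. Taking $\zeta=2$, their total norm at each time in (2.12) is at most $2^{-3n_0/4}(3/2)^{1.1n_0}\le0.93^{n_0}$. There are $O(n_0)$ such times, and a hat function is the Fourier transform of a probability density. Piecewise linear interpolation therefore represents these terms as required.

For the other terms with $j=2$, the formula for $a$ defines a positive smooth function of real $t$ in $|t-t_0|\le2\tau$. It satisfies $a(t)\lesssim a(\beta\lfloor t/\beta\rfloor)$, so (2.12) persists for these $t$.

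In both cases we now have $(\log a)''\ge-Cm/t_0^2$ on this interval. Thus $\tilde a(t)=a(t_0+\tau t)$ satisfies $\tilde a''\ge-\kappa\tilde a$ on $[-2,2]$, with $\kappa\lesssim m/t_0$. For a smooth cutoff $\chi\ge0$ supported in $(-2,2)$ and equal to one on $[-1,1]$,
$$\int\chi|\tilde a''|\le\int\chi(\tilde a''+2\kappa\tilde a)=\int(\chi''+2\kappa\chi)\,\tilde a .$$
Consequently $u\tilde a$ and its second derivative have $L^1$ norms $\lesssim(1+\kappa)\int_{-2}^2\tilde a$, and so does its Fourier transform. The $L^1$ norm of a Fourier transform is unchanged by translation, dilation, and modulation of the function. Integrating with respect to $\mu$ and using (2.12) finishes the proof. ∎

**LEMMA 2.8.** *If $A$ is admissible in $\ell^1$, then $\|P_k(A)\|_1\lesssim1$.*

*Proof.* We estimate (2.11). Choose a smooth $u_0\ge0$, supported in $[-1,1]$, with $\sum_lu_0(t-l)=1$. Choose an even smooth probability density $\chi$ with the same support, and put $v=\hat\chi$. Then $v>0$ on $[-1,1]$, so $u_0=uv$ with $u$ as in Lemma 2.7. Let $t_l=t_0+l\tau$.

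The function $1-\sum_{l\ge0}u_0((t-t_l)/\tau)$ vanishes for $t\ge t_0$. For $0\le t\le t_0$, the derivative $k\psi_j'-t$ is at least $c_0k$ and is monotone on each half of $(-1,1)$. By (2.2) and (2.10), $|\hat G_j(t)|\lesssim1/k$ there. This part of (2.11) is therefore $O(1)$.

For the $l$th remaining part, write $T_t=T_{l\tau}T_{t-l\tau}$. By Lemma 2.7, this part maps $x$ to a vector of norm at most
$$\int\|U(y)\|_1\,|I_l(y)|\,dy,\qquad I_l(y)=\int_{\mathbb G}\hat G_j(t)\,v\Big(\frac{t-t_l}\tau\Big)e^{ity}dt .$$
It suffices to show $\sum_l|I_l(y)|\lesssim1$.

When the integral is taken over $\mathbb R$, it equals $2\pi\hat F_y(t_0/\tau+l)$, where $F_y(y')=\chi(y')G_j(y+y'/\tau)$. It vanishes for $|y|>2$. Over $\beta\mathbb Z$, Poisson summation gives the $2\pi/\beta$-periodization of this function of $y$, with at most two nonzero terms. By (2.1) with $h=\Lambda=1$, we only need a real $\xi=\xi(y)$ such that
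$$|G_j'-i\xi G_j|\lesssim\tau\quad\text{on }[y-1/\tau,\,y+1/\tau].$$

By (2.10), $|dg/dy|\lesssim1/c\lesssim\tau$. If $|y|\le1-2/\tau$, take $\xi=k\psi_j'(y)$. Then $|g|\,|k\psi_j'-\xi|\lesssim kd^{4\lambda-2}/\tau\lesssim\tau$ on the interval, because $\lambda>1/2$. Otherwise take $\xi=0$. Then $d\le3/\tau$ wherever $G_j\ne0$ on the interval, and $k|g|\psi_j'\lesssim kd^{4\lambda-1}\lesssim\tau$. ∎

This completes the proof of Theorem 2.1.

The polynomial used for the upper bounds depends only on $k$ and $\beta$, and we have bounded its matrix norm. Since $\|M\|_2\le\sqrt n\,\|M\|_\infty$, we also obtain an estimate for ordinary GMRES that can be read off from the entries of $A$. It does not require the Euclidean field of values to exclude the origin.

**COROLLARY 2.9.** *Let $A\in\mathbb C^{n\times n}$ and $\beta\in(0,\pi/2)$ satisfy*
$$\min_i\Big(\operatorname{Re}a_{ii}-\sum_{j\ne i}|a_{ij}|\Big)\ge\|A\|_\infty\cos\beta>0 .$$
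*For every $k\geq1$ there is $p\in\mathcal P_k$, depending only on $k$, $\beta$, and $\|A\|_\infty$, with $\|p(A)\|_\infty\le C_2\gamma_\beta^k$. In particular, the GMRES residuals satisfy $\|r_k\|_2\le C_2\sqrt n\,\gamma_\beta^k\|r_0\|_2$.*

## REFERENCES

[1] A. Atzmon, A. Eremenko, and M. Sodin, *Spectral inclusion and analytic continuation*, Bull. London Math. Soc., 31 (1999), pp. 722–728.

[2] B. Beckermann, *Image numérique, GMRES et polynômes de Faber*, C. R. Acad. Sci. Paris, Sér. I, 340 (2005), pp. 855–860.

[3] B. Beckermann, S. A. Goreinov, and E. E. Tyrtyshnikov, *Some remarks on the Elman estimate for GMRES*, SIAM J. Matrix Anal. Appl., 27 (2006), pp. 772–778.

[4] R. P. Boas, *Entire Functions*, Academic Press, New York, 1954.

[5] F. F. Bonsall and J. Duncan, *Numerical Ranges II*, Cambridge University Press, Cambridge, 1973.

[6] G. Bourdaud and Y. Meyer, *Fonctions qui opèrent sur les espaces de Sobolev*, J. Funct. Anal., 97 (1991), pp. 351–360.

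[7] P. Brenner, V. Thomée, and L. B. Wahlbin, *Besov Spaces and Applications to Difference Methods for Initial Value Problems*, Lecture Notes in Math. 434, Springer, Berlin, 1975.

[8] A. Davydov, S. Jafarpour, A. V. Proskurnikov, and F. Bullo, *Non-Euclidean monotone operator theory and applications*, J. Mach. Learn. Res., 25 (2024).

[9] H. C. Elman, *Iterative Methods for Sparse Nonsymmetric Systems of Linear Equations*, Ph.D. thesis, Yale University, 1982.

[10] M. Embree, *Extending Elman's bound for GMRES*, arXiv:2312.15022.

[11] K. Fan, I. Glicksberg, and A. J. Hoffman, *Systems of inequalities involving convex functions*, Proc. Amer. Math. Soc., 8 (1957), pp. 617–622.

[12] M. Langer and V. Maz'ya, *On $L^p$-contractivity of semigroups generated by linear partial differential operators*, J. Funct. Anal., 164 (1999), pp. 73–109.

[13] E. Lorist and F. L. Schwenninger, *A solution to Crouzeix's conjecture*, arXiv:2608.03841.

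[14] M. Putinar and G. Tsikalas, *A general framework for universal bounds on the analytic functional calculus*, arXiv:2611.01503.

[15] G. Söderlind, *The logarithmic norm. History and modern theory*, BIT, 46 (2006), pp. 631–652.

[16] E. M. Stein, *Harmonic Analysis*, Princeton University Press, Princeton, NJ, 1993.

[17] K.-C. Toh and L. N. Trefethen, *The Kreiss matrix theorem on a general complex domain*, SIAM J. Matrix Anal. Appl., 21 (1999), pp. 145–165.
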